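# A Sharp Threshold for Parallel Composition of Inferential Privacy on Time-Series Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensor data is usually published one window at a time, with no last window. Under differential privacy, such a stream costs no more than a single release. Under inferential privacy, which accounts for correlation across time, the known theorem for arbitrary mechanisms covers two windows. On any Markov chain with an impossible transition, iterating it over adjacent windows gives a loss linear in their number.

We determine exactly when arbitrary Pufferfish mechanisms can be run on disjoint windows forever. Every compact class of ergodic finite-state chains has an explicit threshold $\epsilon^*$. If each window is released with $\epsilon$-Pufferfish privacy, the worst-case total loss stays bounded if and only if $\epsilon<\epsilon^*$. For small $\epsilon$ we find this loss up to a universal constant, for every class. We also show that adaptivity matters. Non-adaptive releases obey a square-root composition law, while adaptive ones violate it and can track the state with probability tending to one.

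## I. Introduction

Phones, fitness trackers and smart meters record their owners continuously. The results appear in installments, such as a daily activity summary or a monthly consumption profile. Each installment reads its own window of the series, and nobody knows how many there will be. A useful privacy guarantee must therefore be independent of their number.

For differential privacy [4] this property, called parallel composition, is automatic. Hiding one entry of a time series, however, does not hide the state at that time, since neighboring entries give it away. Pufferfish privacy [11] addresses this by limiting what an adversary with a Markov prior can infer about each state. Disjoint windows are then correlated, and every release says something about all of them.

Song and Chaudhuri [15] posed the parallel composition problem in this setting and proved a bound for two windows. For many windows, one might expect mixing to make the distant ones harmless. This is false. A release can link the two ends of its window while revealing almost nothing about any single state, and so cancel all the mixing inside the window.

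In this paper we treat any number of windows, assuming nothing about the mechanisms beyond their Pufferfish guarantees.

- **A sharp threshold.** The worst-case loss from $K$ windows is bounded in $K$ exactly when $\epsilon<\epsilon^*$, where $\epsilon^*$ is read off from the impossible transitions and the stationary distribution. Above the threshold it is at least $K(\epsilon-\epsilon^*)$ (Theorem III.2).
- **The optimal guarantee.** For small $\epsilon$ the loss is of order $\epsilon\min(K,\tau)$, where $\tau$ is the mixing time of the chain when an opponent may rearrange the states before every step (Theorem III.6).
- **Approximate privacy.** For non-adaptive releases, $\tau$ improves to $\sqrt\tau$, and the threshold disappears unless it is zero. Both statements fail under adaptivity (Theorems III.7 and III.8). Approximately private windows compose as well (Theorem III.9).

### A. Related Work

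The closest result is the two-window theorem of [15], recalled in Section II-D. Other positive results mostly restrict the mechanisms. The Markov Quilt Mechanism [16] composes sequentially [15], and Bai et al. [1] extend this to all entry-differentially private mechanisms. They also show that linear sequential composition forces inequalities resembling differential privacy, and give parity-based examples of collapse. Our upper bounds require no such inequalities. Sequential composition for variants of Pufferfish is studied in [12], [18].

Cao et al. [2] consider one differentially private release per time step, which corresponds to windows of length one. They split the loss into a forward and a backward part, as we do, and bound each by a recursion that sometimes has a finite limit. The recursion compares two rows of the transition matrix at a time, so it gives no contraction when two rows have disjoint supports. Ghosh and Kleinberg [8] find a different phase transition, for differentially private mechanisms under Ising priors on trees.

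Several of our tools have precedents. Kaijser [10] showed that the filter of an ergodic chain can fail to forget its start. Chains interleaved with measure-preserving steps, and spectral bounds for them, appear in [3], [14]. Theorem III.7(a) uses the martingale argument of [5]. The proof of Theorem III.7(b) borrows Friedman's idea of weighting sets of states [6], and is related to the Protasov–Voynov theorem on positive matrix products [13].

## II. Preliminaries

### A. Time Series Data and Markov Chains

The data is a Markov chain $X_1\to\dots\to X_T$ on $[k]$, with $k\ge2$. We use three running examples.

**Example 1 (activity).** A subject is resting or moving, and switches with probability $\lambda\le1/4$ at each step.

**Example 2 (location).** A subject moves on a ring of $k$ cells, by $-1$, $0$ or $+1$ with equal probabilities.

**Example 3 (overlapping readings).** $X_t=(Z_t,Z_{t+1})$, where the $Z_t$ are independent fair bits.

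The adversary's possible beliefs form a compact set $\Theta$ of irreducible aperiodic chains, started in stationarity. For $\theta\in\Theta$, let $P$ be the transition matrix, $\pi$ the stationary distribution, and $\nu$ the law of $(X_1,X_2)$. We add the subscript $\theta$ when needed. By compactness, $\pi_{\min}=\min_{\theta,x}\pi_\theta(x)$ is positive, and convergence to stationarity is exponentially fast uniformly over $\Theta$.

### B. The Pufferfish Privacy Framework

The secrets are the events $X_t=a$. For an interval $I$, write $X^I=(X_t)_{t\in I}$.

**Definition II.1.** A mechanism $M$ is *$(\epsilon,\delta)$-Pufferfish private on $I$* if, for all $\theta\in\Theta$, $t\in I$, $a,b\in[k]$ and sets $E$ of outputs,
$$\Pr\nolimits_\theta(M(X^I)\in E\mid X_t=a)\le e^\epsilon\Pr\nolimits_\theta(M(X^I)\in E\mid X_t=b)+\delta .$$
When $\delta=0$ we say *$\epsilon$-Pufferfish private*.

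Throughout, $\epsilon>0$. We write outputs as discrete. In general one uses densities with respect to the sum of the finitely many output laws.

### C. Notation

Distributions are row vectors, functions are column vectors, and inequalities between them are entrywise. For a positive function $h$ and a set $A$, put
$$\operatorname{osc}(h)=\log\frac{\max h}{\min h},\qquad \operatorname{odds}(A)=\frac{\pi(A)}{1-\pi(A)},$$
with $\operatorname{odds}([k])=\infty$. Applying a stochastic matrix never increases $\operatorname{osc}$.

The adjoint of a matrix is $Q^*(y,x)=\pi(x)Q(x,y)/\pi(y)$, so $P^*$ is the time reversal. For stochastic $R$, let $\Delta(R)$ be the largest total variation distance between two rows. Then $R$ contracts both total variation distance and $\max h-\min h$ by the factor $\Delta(R)$.

Let $\rho$ be the maximum over $\Theta$ of the norm of $P$ on mean-zero functions in $L^2(\pi)$. This is the maximal correlation of consecutive states.

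### D. Previous Results on Composition

By [15, Theorem III.1], releases on two disjoint windows of a Markov chain, with parameters $\epsilon_A$ and $\epsilon_B$, are jointly $(\epsilon_A+\epsilon_B)$-Pufferfish private. The joint parameter is also at most $\max(\epsilon_A,\epsilon_B)$ plus the max-influence between the facing endpoints. For adjacent windows, that influence is infinite as soon as $P$ has a zero entry.

## III. Results

**Setup.** There are at most $K$ disjoint windows $I_j=[l_j,r_j]$, in increasing order. Mechanism $M_j$ reads $X^{I_j}$, uses fresh randomness, and is $\epsilon$-Pufferfish private on $I_j$. In the *adaptive* case, $M_j$ may depend on earlier outputs and must be private for each fixed value of them. Adaptivity is allowed unless we say otherwise.

Let $L_K(\epsilon)$ be the supremum of the Pufferfish parameter of the joint release on $[T]$, over all $T$, windows and mechanisms. This is the best guarantee that any parallel composition theorem for $\Theta$ can give.

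### A. Parallel Composition for Pure Privacy

**The Threshold**

**Definition III.1.** A pair $(C,A)$ of nonempty sets of states is *forbidden* under $\theta$ if $P(x,A)=0$ for all $x\in C$. Let
$$\kappa=\max_{\theta\in\Theta}\ \max_{(C,A)\text{ forbidden}}\sqrt{\operatorname{odds}(C)\operatorname{odds}(A)},\qquad \epsilon^*=\log(1/\kappa).$$
If there is no forbidden pair, then $\kappa=0$ and $\epsilon^*=\infty$.

The maximum is attained by compactness. The square root is the absolute correlation of $1_C(X_1)$ and $1_A(X_2)$, so $\kappa\le\rho\le1$, as in Haemers' separation inequality [9].

**Theorem III.2.** $\sup_KL_K(\epsilon)<\infty$ if and only if $\epsilon<\epsilon^*$. If $\epsilon\ge\epsilon^*$, then
$$L_K(\epsilon)\ge\max\{K(\epsilon-\epsilon^*),\ \log(1+K\epsilon)\},$$
even for non-adaptive mechanisms that output one bit each. The theorem remains true if the chains in $\Theta$ are given arbitrary initial distributions.

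In Example 2 with even $k\ge4$, a forbidden pair has $|A|+|C|\le k-2$, and two equal arcs are extremal. Hence $\epsilon^*=\log\frac{k+2}{k-2}$. On a ring of 100 cells, the total loss is bounded at $\epsilon=0.04$ and unbounded at $\epsilon=0.041$.

In Example 3 the chain mixes perfectly in two steps. Nevertheless $\kappa=1$, and $L_K(\epsilon)=K\epsilon$.

The intuition is that only the single step between two windows is beyond a mechanism's reach. That step spreads any set of states, multiplying its odds by at least $\kappa^{-2}$. A window can take back a factor $e^\epsilon$ at each of its two ends. The following reduction makes this precise.

**Definition III.3.** A nonnegative $k\times k$ matrix $Q$ is *admissible* for $\theta$ if $\alpha=Q\mathbf 1$ and $\beta=Q^*\mathbf 1$ are positive and $\operatorname{osc}(\alpha),\operatorname{osc}(\beta)\le\epsilon$. Let $H_K$ be the supremum of
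$$\operatorname{osc}(Q_1PQ_2P\cdots Q_KP\mathbf 1)$$
over $\theta\in\Theta$, admissible $Q_j$, and both time directions (that is, also with $P^*$ in place of $P$).

**Lemma III.4.** $H_K\le L_K(\epsilon)\le\min\{\epsilon+2H_K,\ K\epsilon\}$.

The lower bound says that any matrix admissible for *one* belief can be imitated by a mechanism that is private for *all* of $\Theta$.

**The Optimal Guarantee**

**Definition III.5.** The *scrambled mixing time* $\tau$ is the least $m\ge1$ such that
$$\Delta(S_1PS_2P\cdots S_mP)\le1/2$$
for all $\theta\in\Theta$, both time directions, and all stochastic $S_j$ with $\pi S_j=\pi$. It is infinite if there is no such $m$.

**Theorem III.6.** If $\epsilon\min(K,\tau)\le1/100$, then
$$\tfrac13\,\epsilon\min(K,\tau)\le L_K(\epsilon)\le19\,\epsilon\min(K,\tau).$$

So an endless stream can give each window a share of order $1/\tau$ of a small total budget, and no general rule can give more. The constants do not depend on $k$, $\pi_{\min}$ or the window lengths. For $0<\rho<1$, Lemma A.3 gives
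$$\frac{\log2}{2\log(1/\rho)}\le\tau\le\left\lceil\frac{\log(2/\pi_{\min})}{\log(1/\rho)}\right\rceil .$$

### B. Parallel Composition for Approximate Privacy

**Non-Adaptive Releases**

Allowing a failure probability $\delta\in(0,1)$ improves both results above.

**Theorem III.7.** Consider any number of non-adaptive $\epsilon$-Pufferfish mechanisms on disjoint windows.

(a) If $\epsilon\tau\le1/100$, the joint release is $\big(12\epsilon^2\tau+\epsilon\sqrt{12\tau\log(1/\delta)},\ \delta\big)$-Pufferfish private.

(b) If $\kappa<1$, then for every $\epsilon$ it is $(c_0\log(2/\delta),\delta)$-Pufferfish private, where $c_0$ depends only on $\Theta$ and $\epsilon$.

(c) If $\kappa=1$ and $\epsilon\ge\log(6/\pi_{\min})$, no guarantee $(L,\delta)$ with $L<\infty$ and $\delta<1$ holds for all such releases.

The condition $\kappa=1$ says that consecutive states determine a common nontrivial bit. Thus non-adaptive approximate composition holds at every $\epsilon$ exactly when consecutive states have no common information in the sense of Gács and Körner [7].

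**Adaptive Releases**

For differential privacy, the square-root law survives adaptivity [5]. Here neither (a) nor (b) does.

**Theorem III.8.** There are adaptive $\epsilon$-Pufferfish mechanisms, on adjacent windows of a fixed length, with the following properties.

(a) In Example 1, let $\epsilon\le\lambda$. For large $K$, the joint release is $(L,\delta)$-Pufferfish private only if $L+\delta\ge\epsilon/(20\lambda)$. This is of order $\epsilon\tau$.

(b) In Example 2, let $\epsilon\le1$ and $k\ge100/\epsilon$. With probability at least $1-49/(\epsilon k)$, every output after the first $O(\epsilon^{-1}\log k)$ is a cell within distance $24/\epsilon$ of the subject's next location. The probability that output $j$ has this property tends to one as $j\to\infty$. Hence no guarantee $(L,\delta)$ with $L<\infty$ and $\delta<1$ holds for all $K$.

In (b), each release is private on its own, yet the stream reports the subject's position with an error that does not depend on the size of the ring.

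**Approximately Private Windows**

Finally, failure probabilities do not add up along the stream, even adaptively.

**Theorem III.9.** Suppose each window is released with $(\epsilon,\delta)$-Pufferfish privacy, and $\epsilon\tau\le1/200$. For every $K$, the joint release is $(40\epsilon\tau,\delta')$-Pufferfish private, where
$$\delta'=\frac{4(2m+1)k^2}{\epsilon\,\pi_{\min}^2}\,\delta,\qquad m=\tau\left\lceil4\log\frac8{\epsilon\pi_{\min}}\right\rceil .$$

## IV. Conclusion

Arbitrary Pufferfish mechanisms compose over unboundedly many disjoint windows precisely when $\kappa e^\epsilon<1$, and the price at small $\epsilon$ is the scrambled mixing time. Curators can therefore choose and certify their mechanisms one window at a time.

Our results concern finite state spaces, and only Theorem III.2 is proved without stationarity. The lower bounds in Section III-A use windows whose length may grow with $K$. We have not optimized $c_0$ or $\delta'$. The exact threshold for approximate privacy under adaptivity remains open.

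## Appendix

Given a state outside its window, a mechanism's output law is a mixture of its laws given the nearer endpoint. Its guarantee therefore extends to all times. In upper bounds we enlarge the windows so that they partition $[T]$.

We write an admissible matrix as $Q=\operatorname{diag}(\alpha)W$ with $W$ stochastic. Rescaling $Q$ does not affect oscillations. Call $Q$ *normalized* if $\pi Q\mathbf 1=1$. In that case $\alpha$ and $\beta$ have $\pi$-mean one and take values in $[e^{-\epsilon},e^\epsilon]$.

A factor $QP$ increases $\operatorname{osc}$ by at most $\epsilon$. Adjoints of admissible matrices are admissible. So is the identity, and hence $H_K$ is nondecreasing.

### A. Proofs for Pure Privacy

**Proof of Lemma III.4.**

*Upper bound.* Fix $\theta$ and an output sequence of positive probability. Its likelihood is a product $\prod_jg_j(X^{I_j})$, also in the adaptive case. Define the endpoint matrices
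$$Q_j(x,y)=\mathbb E\big[g_j(X^{I_j})\,1\{X_{r_j}=y\}\mid X_{l_j}=x\big].$$
Then $\alpha_j=\mathbb E[g_j\mid X_{l_j}=\cdot]$ and $\beta_j=\mathbb E[g_j\mid X_{r_j}=\cdot]$, so $Q_j$ is admissible.

For $t\in I_i$, the Markov property gives
$$\Pr(\text{outputs}\mid X_t=a)=\mathbb E\big[g_i(X^{I_i})\,u(X_{l_i})\,v(X_{r_i})\mid X_t=a\big],$$
where $v=PQ_{i+1}P\cdots Q_KP\mathbf 1$ and $u=P^*Q_{i-1}^*P^*\cdots Q_1^*P^*\mathbf 1$. The privacy loss at $t$ is therefore at most
$$\operatorname{osc}\big(\mathbb E[g_i\mid X_t=\cdot]\big)+\operatorname{osc}(u)+\operatorname{osc}(v).\tag{1}$$
This is at most $\epsilon+2H_K$, and also at most $K\epsilon$.

*Lower bound.* Fix $\theta_0$, a matrix $Q$ admissible for it, and $s>0$. Put $G(x,y)=Q(x,y)/\pi_{\theta_0}(y)+s$, and define $\alpha_\theta,\beta_\theta$ from $G$ as in Lemma A.1. At $\theta_0$ they equal $\alpha+s$ and $\beta+s$, whose oscillations are strictly below $\epsilon$. So there are $\xi>0$ and $\epsilon'<\epsilon$ such that both oscillations are at most $\epsilon'$ whenever $\|\nu_\theta-\nu_{\theta_0}\|_1\le\xi$.

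Let $\psi(\nu)=\max\{0,1-\|\nu-\nu_{\theta_0}\|_1/\xi\}$. On a window $X_0,\dots,X_n$, let $\hat\nu$ be the empirical law of consecutive pairs, and set
$$g=\psi(\hat\nu)\,G(X_0,X_n)+1-\psi(\hat\nu).$$
The mechanism outputs 1 with probability $cg$ and 0 otherwise. We take $c>0$, independent of $n$, so small that $1-cg\ge e^{-\epsilon/2}$. Output 0 then has loss at most $\epsilon/2$.

Uniform mixing and Chebyshev's inequality give $\mathbb E_\theta\|\hat\nu-\nu_\theta\|_1\to0$ uniformly in $\theta$. Conditioning on one state costs a factor of at most $1/\pi_{\min}$. Hence, uniformly in $\theta,t,a$,
$$\mathbb E_\theta[g\mid X_t=a]=\psi(\nu_\theta)\,\mathbb E_\theta[G(X_0,X_n)\mid X_t=a]+1-\psi(\nu_\theta)+o(1).$$
Since $g\ge\min(s,1)$, Lemma A.1 shows that this function of $a$ has oscillation at most $\epsilon'+o(1)$. For large $n$, the mechanism thus has parameter strictly below $\epsilon$ for all of $\Theta$. Under $\theta_0$, the endpoint matrix of output 1 tends to $c(Q+s\mathbf 1\pi_{\theta_0})$.

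Apply this construction to $Q_1,\dots,Q_K$ on adjacent windows. Consider the all-ones output and the state at time $l_1$. Letting $n\to\infty$ and then $s\to0$, the loss tends to $\operatorname{osc}(Q_1P\cdots Q_KP\mathbf 1)$. For the other time direction, realize $Q_K^*,\dots,Q_1^*$ and use the state at time $r_K$. ∎

**Proof of Theorem III.2.** By Lemma III.4 it suffices to study $H_K$.

*Below the threshold.* Choose $\sigma$ with $\kappa e^\epsilon<\sigma<1$. There is $p\in(0,\pi_{\min})$ such that, for all $\theta$ and all nonempty proper sets $C,A$,
$$\nu(C\times A)\le p\quad\Longrightarrow\quad\operatorname{odds}(C)\operatorname{odds}(A)\le\sigma^2e^{-2\epsilon}.\tag{2}$$
Otherwise, letting $p\to0$ and using compactness would give a forbidden pair with value at least $\sigma e^{-\epsilon}>\kappa$. Statement (2) is symmetric in time, so we treat only $P$. Put $c=(1-\sigma)p\,\pi_{\min}e^{-2\epsilon}$.

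**Claim.** Let $h>0$ satisfy $h\ge w\max h$ on a nonempty set $A$, and let $h'=QPh$ with $Q$ admissible. Then $h'\ge cw\max h'$ on a set $A'$ with $\operatorname{odds}(A')\ge\operatorname{odds}(A)/\sigma$.

To prove the claim, normalize $Q$ and take $\max h=1$. The set $B=\{x:P(x,A)>p\}$ is nonempty because $p<\pi(A)$, and $Ph\ge pw$ on $B$. Since $\nu(B^c\times A)\le p$, (2) gives
$$\operatorname{odds}(B)\ge e^{2\epsilon}\sigma^{-2}\operatorname{odds}(A).$$
This holds trivially if $B=[k]$.

Let $(U,V)$ have law $\pi(x)Q(x,y)$. Its marginals have densities $\alpha$ and $\beta$ with respect to $\pi$. Put
$$b=\Pr(V\in B)\ge e^{-\epsilon}\pi_{\min},\qquad A'=\{x:W(x,B)\ge(1-\sigma)b\},\qquad a=\Pr(U\in A').$$
If $b=1$, then $A'=[k]$. Otherwise $1-b\ge(1-a)\big(1-(1-\sigma)b\big)$, which rearranges to
$$\frac a{1-a}\ge\sigma\,\frac b{1-b}.$$
Reweighting $\pi$ by $\alpha$ or by $\beta$ changes odds by a factor of at most $e^\epsilon$. Hence
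$$\operatorname{odds}(A')\ge e^{-2\epsilon}\sigma\operatorname{odds}(B)\ge\operatorname{odds}(A)/\sigma .$$
On $A'$ we have $h'\ge(\min\alpha)(1-\sigma)bpw$, while $\max h'\le\max\alpha$. This proves the claim.

Now take any $h>0$, with $w=1$ and $A$ its set of maximizers. Apply the claim $m=\lceil2\log(1/\pi_{\min})/\log(1/\sigma)\rceil$ times. The odds grow from at least $\pi_{\min}$ to at least $1/\pi_{\min}$, so the final set is $[k]$. Thus $H_K\le m\log(1/c)$ for $K\ge m$, and by monotonicity for all $K$.

*At or above the threshold.* Let $(C,A)$ attain $\kappa$. Put $B=C^c$, $a=\pi(A)$ and $b=\pi(B)$. Then
$$\kappa^{-2}=\frac ba\cdot\frac{1-a}{1-b}.$$
Reversing time exchanges $A$ and $C$, and so exchanges the two factors. We may therefore assume $a/b\ge\kappa$. Define
$$Q(x,\cdot)=\begin{cases}e^\epsilon\,\pi(\cdot\mid B),&x\in A,\\ \pi(\cdot\mid C),&x\notin A.\end{cases}$$
Here $\operatorname{osc}(\alpha)=\epsilon$. The function $\beta$ equals $e^\epsilon a/b$ on $B$ and $(1-a)/(1-b)$ on $C$. The second value divided by the first is $e^{-\epsilon}\kappa^{-2}$, which lies in $[e^{-\epsilon},e^\epsilon]$ because $e^{-\epsilon}\le\kappa\le1$. So $Q$ is admissible.

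The function $P(\cdot,A)$ vanishes on $C$ and has average $a/b$ on $B$. Therefore, for $w\ge0$,
$$QP(\mathbf 1+w1_A)=\mathbf 1+w'1_A,\qquad w'=e^\epsilon-1+e^\epsilon(a/b)\,w .$$
It follows that $1+w'\ge\kappa e^\epsilon(1+w)$ and $w'\ge w+\epsilon$. Iterating from $w=0$ gives both lower bounds.

*Arbitrary initial distributions.* Given $\eta>0$, there is $t_0$ such that from time $t_0$ on, every marginal is within a factor $e^\eta$ of $\pi$. On an interval starting at or after $t_0$, path laws conditioned on one state are then within a factor $e^{2\eta}$ of the stationary ones. Pufferfish parameters on such an interval therefore change by at most $4\eta$.

The mechanisms in the lower bound have parameter strictly below $\epsilon$. We may thus place them late and let $\eta\to0$.

For the upper bound, choose $\eta$ with $\epsilon+4\eta<\epsilon^*$. The windows starting at or after $t_0$ have joint parameter at most $\sup_KL_K(\epsilon+4\eta)+4\eta$, where $L_K$ refers to the stationary chains. There are fewer than $t_0$ other windows. Each adds at most $\epsilon$, by the two-window bound of Section II-D. ∎

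**Proof of Theorem III.6.** The upper bound follows from Lemma III.4 when $K<\tau$, and from Lemmas III.4 and A.2(a) otherwise.

For the lower bound, put $m=\min(K,\tau)$. Since $m-1<\tau$, for some $\theta$ and time direction there are $\pi$-preserving stochastic matrices with $\Delta(S_1P\cdots S_{m-1}P)>1/2$. (For $m=1$ the product is the identity.)

Let $Y_1,\dots,Y_m$ be the chain with kernels $S_jP$. For some starting states $a,b$, the two laws of $Y_m$ are at distance more than $1/2$. By data processing, the same holds for each $Y_j$. Choose sets $A_j$ with
$$\Pr\nolimits_a(Y_j\in A_j)-\Pr\nolimits_b(Y_j\in A_j)>1/2 .$$

Let $S_m$ be the identity and $Q_j=\operatorname{diag}(e^{\epsilon1_{A_j}})S_j$. These matrices are admissible, because $\beta_j=S_j^*\alpha_j$ and $S_j^*$ is stochastic. With $N=\sum_j1\{Y_j\in A_j\}\in[0,m]$, we have
$$(Q_1P\cdots Q_mP\mathbf 1)(x)=\mathbb E_xe^{\epsilon N}.$$
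Jensen's inequality at $a$ and Hoeffding's lemma at $b$ give
$$H_m\ge\epsilon(\mathbb E_aN-\mathbb E_bN)-\epsilon^2m^2/8\ge\epsilon m/3 .$$
Finally $L_K(\epsilon)\ge H_K\ge H_m$. ∎

### B. Proofs for Approximate Privacy

For an $(L,\delta)$ guarantee it suffices that, given $X_t=a$, the log-likelihood ratio against $X_t=b$ exceeds $L$ with probability at most $\delta$. In the upper bounds we fix $\theta$, $a$, $b$ and $t\in I_i$.

**Proof of Theorem III.7.**

(a) Reveal the outputs in the order $i,i+1,\dots,K,i-1,\dots,1$. This order is legitimate because the mechanisms are non-adaptive.

Consider window $j=i+1+m$. Given the secret and the outputs revealed so far, the law of $X_{l_j}$ is proportional to $\mu Q_{i+1}P\cdots Q_{j-1}P$, where only $\mu$ depends on the secret. By Lemma A.2(b), the two laws are within distance $(3/4)^{\lfloor m/\tau\rfloor}$.

The conditional probability of the next output is the average of $\alpha_j$ under this law. Its log-likelihood ratio is therefore at most $(e^\epsilon-1)(3/4)^{\lfloor m/\tau\rfloor}$ in absolute value. Taking adjoints gives the same bound for window $i-1-m$. Including window $i$, the squares of these bounds sum to at most
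$$\epsilon^2+\tfrac{32}7\tau(e^\epsilon-1)^2\le V:=6\epsilon^2\tau .$$
A log-likelihood ratio bounded in absolute value by $c\le1$ has mean at most $c(e^c-1)\le2c^2$ [5]. By the Azuma–Hoeffding inequality, the total loss exceeds $2V+\sqrt{2V\log(1/\delta)}$ with probability at most $\delta$.

(b) By Lemma A.3, $\rho<1$. With $m_0$ as in that lemma, put
$$c=\tfrac12e^{-\epsilon(m_0+1)},\qquad p=c(1-\rho^2)\pi_{\min}/8,\qquad m=\lceil2k/p\rceil .$$
Consider a block of $m$ consecutive windows, numbered $1,\dots,m$, with normalized endpoint matrices $Q_j=\operatorname{diag}(\alpha_j)W_j$. Call the block *good* if every entry of $W_1P\cdots W_mP$ is at least $p^{2m}$.

*Step 1: if the outputs are drawn independently from their marginal laws, the block is good with probability at least $1/2$.*

Under this law $\mathbb EQ_j$ is a power of $P$, and $\bar W_j:=\mathbb EW_j\ge e^{-\epsilon}\mathbb EQ_j$. Set $\mu_1=\pi$ and $\mu_{j+1}=\mu_j\bar W_jP$. For $j\le m_0$ we have $\mu_j\ge e^{-\epsilon m_0}\pi$ directly. For larger $j$, Lemma A.3 applied to the last $m_0$ factors gives $\mu_j\ge e^{-\epsilon m_0}\pi/2$. Hence $\mu_j\bar W_j\ge c\pi$ for all $j$.

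Fix a state $y$. Starting from $D_{m+1}=\{y\}$, define sets backwards by
$$B_j=\{x:P(x,D_{j+1})>p\},\qquad D_j=\{x:W_j(x,B_j)>p\}.$$
They are nonempty, by averaging against $\pi$ and $\alpha_j\pi$ respectively, since $p<e^{-\epsilon}\pi_{\min}$. If $D_{j+1}=[k]$, then $D_j=[k]$. If $D_1=[k]$, then column $y$ of the product is at least $p^{2m}$.

Suppose $D_{j+1}\ne[k]$, and let $f=P1_{D_{j+1}}$. Pointwise,
$$1_{B_j}\ge f+f(1-f)-2p,\qquad 1_{D_j}\ge W_j1_{B_j}-p .$$
Moreover,
$$\pi\big(f(1-f)\big)=\operatorname{Var}_\pi(1_{D_{j+1}})-\operatorname{Var}_\pi(f)\ge(1-\rho^2)\pi_{\min}/2=4p/c .$$
Since $W_j$ is independent of $D_{j+1}$, these inequalities give
$$\mathbb E[\mu_j(D_j)\mid D_{j+1}]\ge(\mu_j\bar W_j)(B_j)-p\ge\mu_{j+1}(D_{j+1})+p .$$
Summing over $j$ yields $1\ge pm\Pr(D_1\ne[k])$. A union bound over $y$ completes Step 1.

*Step 2: a good block appears soon.*

Split the windows after $I_i$ into blocks. Condition on the secret and on the outputs of the nearer blocks. The law of the next block has density $\mu Q_1P\cdots Q_mP\mathbf 1\ge e^{-\epsilon m}$ with respect to the product law, for some distribution $\mu$. So it is good with conditional probability at least $e^{-\epsilon m}/2$.

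Let $n=\lceil2e^{\epsilon m}\log(2/\delta)\rceil$. With probability at least $1-\delta/2$, one of the first $n$ blocks is good or the windows run out before then. The product $Q_1P\cdots Q_mP$ of a good block has entries in $[e^{-\epsilon m}p^{2m},e^{\epsilon m}]$. In either case,
$$\operatorname{osc}(v)\le nm\epsilon+2m\big(\epsilon+\log(1/p)\big).$$
The same holds for $u$ by time reversal, and (1) finishes the proof.

(c) If $\kappa=1$, some $\theta$ has a forbidden pair with $\pi(C)+\pi(A)=1$. Under this $\theta$, with $B=C^c$, we have $1_B(X_t)=1_A(X_{t+1})$ almost surely.

Use long adjacent windows. Each releases $1_A(X_l)\oplus1_B(X_r)$, together with the bit $1_A(X_l)$ flipped with probability $1/3$. For every belief in $\Theta$, given any state of the window and the nearer endpoint, the farther endpoint takes each value with probability at least $\pi_{\min}/2$. Every output thus has conditional probability at least $\pi_{\min}/6$, so the mechanism is $\epsilon$-Pufferfish private.

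Under $\theta$, the parities determine $1_A(X_{l_1})\oplus1_A(X_{l_j})$ for all $j$. The adversary therefore holds $K$ independent noisy copies of $1_A(X_{l_1})$. A majority vote recovers this bit with probability tending to one. ∎

**Proof of Theorem III.8.** Both examples are random walks on $\mathbb Z_k$, with $\pi$ uniform. Put $\eta=\epsilon/4$. Let $S$ be any stochastic matrix with
$$\operatorname{osc}(\pi S)\le\log\frac{1+\eta}{1-\eta}<\epsilon.\tag{3}$$
Set $z_0=0$. Window $j$ computes $D_j=X_{l_j}-z_{j-1}$, draws $Y_j\sim S(D_j,\cdot)$, and outputs $z_j=X_{r_j}-Y_j$.

The likelihood of this output is $G(X_{l_j},X_{r_j})$, where $G(x,y)=S(x-z_{j-1},\,y-z_j)$. In Lemma A.1, $\alpha_\theta$ is then constant and $\beta_\theta$ is a translate of $\pi S$. By (3), one sufficiently large window length makes all these mechanisms $\epsilon$-Pufferfish private.

Now $D_{j+1}=Y_j+(X_{r_j+1}-X_{r_j})$. So the error $D_j$ is a Markov chain with kernel $SP$, started from the uniform law.

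(a) Let $S$ fix 0 and send 1 to 0 with probability $\eta$. This satisfies (3). The bias $b_j=2\Pr(D_j=0)-1$ obeys
$$b_{j+1}=(1-2\lambda)\big(\eta+(1-\eta)b_j\big).$$
Its limit is at least $(1-2\lambda)\eta/(2\lambda+\eta)\ge\epsilon/(18\lambda)$. On the other hand,
$$b_j=\Pr(z_{j-1}=0\mid X_{l_j}=0)-\Pr(z_{j-1}=0\mid X_{l_j}=1),$$
and $(L,\delta)$-privacy bounds this by $1-e^{-L}+\delta\le L+\delta$.

(b) Write $|x|$ for the distance from 0 on the circle $\mathbb R/k\mathbb Z$. Let
$$F(s)=s-\eta\min(s,\,k/2-s)\qquad(0\le s\le k/2),$$
and extend $F$ to an odd homeomorphism of the circle. The kernel $S$ adds to its input a uniform variable on $[-\frac12,\frac12]$, applies $F$, and rounds to the nearest cell. The slopes of $F$ are $1\pm\eta$, which gives (3).

Accounting for the added variable, the rounding and one step of the walk,
$$|D_{j+1}|\le F(|D_j|)+3 .$$
Put $d=6/\eta=24/\epsilon<k/4$. The set $\{|x|\le d\}$ is absorbing. If $d\le|D_j|\le k/2-d$, then
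$$|D_{j+1}|\le|D_j|-\tfrac\eta2\min(|D_j|,\ k/2-|D_j|).$$
So the distance from the antipode grows geometrically until $|D_j|\le k/4$, and then $|D_j|$ shrinks geometrically. Absorption takes $O(\eta^{-1}\log k)$ steps unless $|D_1|>k/2-d$. That event has probability at most $(2d+1)/k\le49/(\epsilon k)$.

Also $|Y_j|\le|D_j|$ almost surely, and the walk can step toward 0. The absorbing set is therefore reachable from every state, so $\Pr(|D_j|\le d)\to1$. Two values of $X_{l_j}$ at distance $\lfloor k/2\rfloor>2d$ are then distinguished with error tending to zero. ∎

**Proof of Theorem III.9.** Consider window $i$ and the $m$ nearest windows on each side. We test window $i$ at time $t$, and each of the others at its two endpoints. For a fixed history and a tested time $s$, let $p_x$ be the mechanism's output law under the prior conditioned on $X_s=x$. Call an output $\omega$ *bad* if $p_x(\omega)>e^{2\epsilon}p_y(\omega)$ for some tested time and some $x,y$.

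For fixed $s,x,y$, the set $E$ of such outputs satisfies
$$p_x(E)\le e^\epsilon p_y(E)+\delta\le e^{-\epsilon}p_x(E)+\delta,$$
so $p_x(E)\le2\delta/\epsilon$. For a bad output we may take $x$ to maximize $p_x(\omega)$, and then $p_x(\omega)$ bounds its prior probability. Bad outputs thus have prior probability at most $4k^2\delta/\epsilon$.

The history affects the law of a window only through its first state, which costs a factor $1/\pi_{\min}$. Conditioning on $X_t=a$ costs another. So with probability at least $1-\delta'$, no tested output is bad.

On this event we apply Lemma A.2 with parameter $2\epsilon$. If at most $m$ windows follow $I_i$, then $\operatorname{osc}(v)\le18\epsilon\tau$. Otherwise $v=P\Phi f$, where $\Phi$ is the product of the nearest $m$ factors $QP$, and $f\ge0$ is some nonzero function.

Let $\varphi_x$ and $\varphi$ be the distributions proportional to $\Phi(x,\cdot)$ and $\pi\Phi$. The density $\varphi/\pi$ is proportional to $\Phi^*\mathbf 1$, whose oscillation is at most $18\epsilon\tau$. Hence $\varphi\ge\pi/2$. By Lemma A.2(b),
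$$|\varphi_x-\varphi|\le(3/4)^{m/\tau}\le\epsilon\pi_{\min}/8 .$$
Thus $\varphi_x/\varphi\in[1-\epsilon/4,\,1+\epsilon/4]$. Since $(\Phi f)(x)=(\Phi\mathbf 1)(x)\,\varphi_x(f)$, we obtain $\operatorname{osc}(v)\le18\epsilon\tau+\epsilon$.

The same holds for $u$. So (1) is at most $4\epsilon+36\epsilon\tau\le40\epsilon\tau$. ∎

### C. Other Lemmas

**Lemma A.1.** For a function $G$ on $[k]^2$, put
$$\alpha_\theta(x)=\sum_yG(x,y)\pi_\theta(y),\qquad\beta_\theta(y)=\sum_x\pi_\theta(x)G(x,y).$$
As $n\to\infty$, the function $\mathbb E_\theta[G(X_0,X_n)\mid X_t=\cdot]$ equals $(P^*)^t\alpha_\theta+o(1)$ for $0\le t\le n/2$, and $P^{n-t}\beta_\theta+o(1)$ for $n/2<t\le n$. The errors are uniform in $\theta$ and $t$.

*Proof.* Given $X_t$, the two endpoints are independent, and the farther one has law $\pi_\theta+o(1)$. ∎

**Lemma A.2.** Suppose $\epsilon\tau\le1/100$.

(a) $H_K\le9\epsilon\tau$ for all $K$.

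(b) Let $\Phi=Q_1P\cdots Q_mP$ with admissible $Q_j$, in either time direction. For any distributions $\mu,\mu'$, the distributions proportional to $\mu\Phi$ and $\mu'\Phi$ are within total variation distance $(3/4)^{\lfloor m/\tau\rfloor}$.

*Proof.* For normalized admissible $Q$ we have $\pi W\le e^\epsilon\pi Q\le e^{2\epsilon}\pi$. So
$$S=e^{-2\epsilon}W+\mathbf 1\,(\pi-e^{-2\epsilon}\pi W)$$
is stochastic, preserves $\pi$, and satisfies $W\le e^{2\epsilon}S$. Now rescale $Q$ so that $\min\alpha=1$. Then $Q\mathbf 1\ge\mathbf 1$ and $Q\le e^{3\epsilon}S$. Consequently any product $B$ of $\tau$ factors $QP$ satisfies
$$B\mathbf 1\ge\mathbf 1,\qquad B\le(1+\eta)R,\qquad\Delta(R)\le1/2,$$
for some stochastic $R$, where $1+\eta=e^{3\epsilon\tau}\le10/9$.

(a) Let $\min h=1$ and $\max h=1+w$. The matrix $(1+\eta)R-B$ is nonnegative with row sums at most $\eta$. Hence
$$\max Bh-\min Bh\le(1+\eta)w/2+\eta(1+w)\le\eta+2w/3,$$
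while $\min Bh\ge1$. Starting from $w=0$ and rescaling after each block, we always have $w\le3\eta$. By monotonicity, $H_K\le\log(1+3\eta)\le9\epsilon\tau$ for all $K$.

(b) Write $\Phi=B_1\cdots B_nB_{n+1}$, where $n=\lfloor m/\tau\rfloor$ and $B_{n+1}$ holds the leftover factors. Put $h_j=B_{j+1}\cdots B_{n+1}\mathbf 1$ and form the Doob transforms
$$\tilde B_j(x,y)=B_j(x,y)\,h_j(y)/h_{j-1}(x).$$
These are stochastic. The distribution proportional to $\mu\Phi$ is $\tilde\mu\tilde B_1\cdots\tilde B_{n+1}$, where $\tilde\mu(x)\propto\mu(x)h_0(x)$.

For $j\le n$ we have $h_{j-1}\ge\min h_j$, so (a) gives $\tilde B_j\le e^{12\epsilon\tau}R_j$. Each row of $\tilde B_j$ is therefore within distance $12\epsilon\tau$ of the same row of $R_j$. Thus $\Delta(\tilde B_j)\le1/2+24\epsilon\tau\le3/4$. ∎

**Lemma A.3.** We have $\rho=1$ if and only if $\kappa=1$. If $\tau<\infty$, then $\rho^{2\tau}\le1/2$. If $\rho<1$, let $m_0\ge1$ be least with $\rho^{m_0}\le\pi_{\min}/2$. Then $\tau\le m_0$, and every product $R=S_1P\cdots S_{m_0}P$ as in Definition III.5 satisfies $R(x,y)\ge\pi(y)/2$.

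*Proof.* The first statement is due to Witsenhausen [17], and we include the argument. We know $\kappa\le\rho$. If $\rho=1$, equality in Jensen's inequality gives a nonconstant $f$ with $f(X_2)=(Pf)(X_1)$ almost surely. The sets $A=\{f=\max f\}$ and $C=\{Pf\ne\max f\}$ then form a forbidden pair with $\pi(A)+\pi(C)=1$. So $\kappa=1$.

For the second statement, take $\theta$ attaining $\rho$ and $S_j=P^*$. The matrix $(P^*P)^\tau$ has a nonconstant eigenfunction with eigenvalue $\rho^{2\tau}$. Hence $\rho^{2\tau}\le\Delta\big((P^*P)^\tau\big)\le1/2$.

Finally, each $S_j$ preserves mean-zero functions and has norm at most one on $L^2(\pi)$. Hence
$$\left|\frac{R(x,y)}{\pi(y)}-1\right|\le\frac{\rho^{m_0}}{\sqrt{\pi(x)\pi(y)}}\le\frac12 .$$
This gives both $R(x,y)\ge\pi(y)/2$ and $\Delta(R)\le1/2$. ∎
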